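\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\DeclareMathOperator{\rank}{rank}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{A Short Proof of the Capacity Region of the Two-User Linear Deterministic Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Xu, Zeng, Guan and Ho that describes the capacity region of the two-user linear deterministic interference channel (IC), with arbitrary channel matrices, by seven rank inequalities. An explicit formula assigns to each source a number of interfering dimensions. The source starts from the null space of its cross channel and adds these dimensions one at a time, which is possible because two proper subspaces never cover a vector space. No singular value decomposition, random coding or Fourier--Motzkin elimination is needed. Every integer rate pair in the region is achieved by a linear code in one channel use, over every field. The converse is proved for linear codes over any field, for arbitrary codes over finite fields, and for the degrees of freedom of the real or complex Gaussian channel.
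\end{abstract}

\section{Introduction}\label{sec:intro}
In a two-user interference channel (IC), two sources share a medium and each has a message for its own receiver. The capacity region is unknown in general. Han and Kobayashi \cite{HK81} obtained an inner bound by splitting each message into common and private parts, and Chong, Motani, Garg and El Gamal \cite{CMGE08} simplified its description. El Gamal and Costa \cite{EC82} showed that the bound is tight for a class of deterministic ICs.

Xu, Zeng, Guan and Ho \cite[Theorem 1]{XZGH12} considered the noiseless multiple-input multiple-output (MIMO) IC with four arbitrary channel matrices. They expressed its capacity region through ranks and achieved it by linear precoding. Their proof diagonalizes the cross channels by the singular value decomposition (SVD) and spreads common and private symbols with random matrices. Decodability rests on a rank lemma for three random blocks, proved by counting subspaces. This gives fourteen inequalities in four rates, whose Fourier--Motzkin elimination is left to a separate reference. Over finite fields, the argument needs a large field.

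The region can also be reached through more general theorems. Over a finite field, one can evaluate the region of \cite{EC82} at uniform inputs. The later paper \cite{XZGH14} accordingly treats the region as known and establishes that linear strategies attain it. With Gaussian noise, the degrees-of-freedom (DoF) region can be extracted from the constant-gap result of Karmakar and Varanasi \cite{KV11}. Both \cite{EC82} and \cite{KV11} depend on Han--Kobayashi random coding and on an elimination of the split rates, and neither supplies a zero-error linear code.

The proof given here uses none of these results. Achievability follows from two short lemmas. The first gives a formula for the number of interfering dimensions allowed to each source. The second selects these dimensions by an induction that serves both receivers at once. The construction works over every field, including $\F_2$. The converse leads to the same four inequalities per user that the construction requires.

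Several ingredients have precedents. The four inequalities follow the pattern of the Chong--Motani--Garg region \cite{CMGE08}. For a single receiver, our second lemma is a case of Rado's theorem on independent transversals \cite{Rado42}. Choosing each new vector outside one subspace per receiver is the device of Jaggi \emph{et al.} \cite{Jaggi05} for multicast codes, and Huang and Ramamoorthy \cite{HR11} enlarge precoders column by column in double-unicast networks. The converse is a rearrangement of the side-information arguments in \cite{EC82,XZGH12}. Our contribution is the direct achievability proof assembled from these ideas.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:nc} illustrates the construction on a double-unicast network, and Section~\ref{sec:conclusion} concludes.

\emph{Notations}: $\F$ is a field and $\F_q$ is the field with $q$ elements. Bold letters stand for vectors and calligraphic letters for subspaces. The null space of a matrix $A$ is $\cN(A)$, and $A\cU$ is the image of $\cU$ under $A$. A statement involving the indices $i,j$ is meant for both $(i,j)=(1,2)$ and $(i,j)=(2,1)$.

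\section{System Model}\label{sec:model}
Source $s_i$ sends $\bx_i\in\cX_i=\F^{m_i}$, and receiver $t_i$ observes
\begin{equation}\label{eq:DIC}
\by_i=H_{ii}\bx_i+H_{ij}\bx_j\in\F^{n_i}.
\end{equation}
Write $r_{kl}=\rank(H_{kl})$. As in \cite{XZGH12}, the channel is normalized so that
\begin{equation}\label{eq:norm}
\rank\begin{bmatrix}H_{ii}&H_{ij}\end{bmatrix}=n_i,\qquad
\rank\begin{bmatrix}H_{ii}\\H_{ji}\end{bmatrix}=m_i.
\end{equation}
Without this normalization, everything below holds with $n_i$ and $m_i$ in the rate bounds replaced by these two ranks.

The rate $R_i$ counts symbols per channel use. Over an infinite field this needs a convention, since an unrestricted encoder can pack many symbols into one. We treat three settings, each with arbitrary block length $N$.
\begin{itemize}
\item[(L)] $\F$ is any field. Source $s_i$ sends a linear function of $\bd_i\in\F^{NR_i}$, and $t_i$ must recover $\bd_i$ for all $(\bd_1,\bd_2)$.
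\item[(F)] $\F=\F_q$. The messages are independent and uniform, the codes are arbitrary, and the error probability tends to zero. Rates are measured in units of $\lambda=\log q$.
\item[(G)] $\F=\mathbb{R}$ or $\mathbb{C}$. Messages and codes are as in (F), but white Gaussian noise of unit variance is added to \eqref{eq:DIC}, and each source has average power at most $P$. Rates are measured in units of $\lambda=\frac12\log P$ (or $\log P$ for $\mathbb{C}$), in the limit $P\to\infty$.
\end{itemize}
In each setting, the capacity region is the closure of the set of achievable pairs. The count of independent real symbols in \cite{XZGH12} and its DoF interpretation there correspond to (L) and (G). The application to network coding uses finite fields.

\section{Main Results}\label{sec:main}
Define
\[
g_i=\rank\begin{bmatrix}H_{ii}&H_{ij}\\H_{ji}&0\end{bmatrix}.
\]

\begin{theorem}\label{thm:main}
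In each of the settings (L), (F) and (G), the capacity region of the channel \eqref{eq:DIC}--\eqref{eq:norm} consists of the nonnegative pairs $(R_1,R_2)$ with
\begin{equation}\label{eq:region}
\begin{aligned}
R_i&\le r_{ii},\\
R_1+R_2&\le n_j+m_i-r_{ji},\\
R_1+R_2&\le g_1+g_2-r_{12}-r_{21},\\
2R_i+R_j&\le n_i+m_i+g_j-r_{12}-r_{21}.
\end{aligned}
\end{equation}
Over every field, each integer pair in this region is achieved by a zero-error linear code in one use of the noiseless channel.
\end{theorem}

These are the seven inequalities of \cite[Theorem 1]{XZGH12}. We first put them in a more convenient form. Let $\cK_i=\cN(H_{ji})$ be the space of inputs of $s_i$ that cause no interference, and set
\[
a_i=\dim H_{ii}\cK_i,\qquad b_i=\dim(H_{ii}\cK_i+H_{ij}\cX_j).
\]
Rank--nullity, applied to the restriction of $A$ to $\cN(B)$, gives
\begin{equation}\label{eq:rn}
\dim A\cN(B)=\rank\begin{bmatrix}A\\B\end{bmatrix}-\rank(B).
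\end{equation}
Taking $B=[H_{ji}\;\;0]$, with $A=[H_{ii}\;\;0]$ or $A=[H_{ii}\;\;H_{ij}]$, we get $a_i=m_i-r_{ji}$ and $b_i=g_i-r_{ji}$. Hence \eqref{eq:region} reads
\begin{align}
R_i&\le r_{ii},\label{eq:r1}\\
R_1+R_2&\le a_i+n_j,\label{eq:r2}\\
R_1+R_2&\le b_1+b_2,\label{eq:r3}\\
2R_i+R_j&\le a_i+n_i+b_j.\label{eq:r4}
\end{align}
In the next lemma, $w_i$ plays the role of the number of dimensions that $s_i$ may occupy at $t_j$.

\begin{lemma}\label{lem:budget}
A nonnegative pair $(R_1,R_2)$ satisfies \eqref{eq:r1}--\eqref{eq:r4} if and only if there are $w_1,w_2\ge0$ with
\begin{align}
R_i&\le r_{ii},\label{eq:w1}\\
R_i&\le a_i+w_i,\label{eq:w2}\\
R_i+w_j&\le n_i,\label{eq:w3}\\
R_i+w_j&\le b_i+w_i.\label{eq:w4}
\end{align}
For integer rates, $w_1$ and $w_2$ can be taken to be integers.
\end{lemma}
\begin{IEEEproof}
Suppose that $w_1,w_2$ exist. With subscripts indicating the user, \eqref{eq:r2}, \eqref{eq:r3} and \eqref{eq:r4} are the sums $\eqref{eq:w2}_i+\eqref{eq:w3}_j$, $\eqref{eq:w4}_1+\eqref{eq:w4}_2$ and $\eqref{eq:w2}_i+\eqref{eq:w3}_i+\eqref{eq:w4}_j$.

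For the other direction, put
\begin{equation}\label{eq:formula}
w_i=\min\{n_j-R_j,\;n_i+b_j-R_1-R_2\}.
\end{equation}
Both terms are nonnegative, by \eqref{eq:r1} and \eqref{eq:r3} together with $r_{jj}\le n_j$ and $b_i\le n_i$. Both are at least $R_i-a_i$, by \eqref{eq:r2} and \eqref{eq:r4}, which proves \eqref{eq:w2}. Finally,
\begin{align*}
R_i+w_j&=\min\{n_i,\;n_j+b_i-R_j\},\\
b_i+w_i&=\min\{n_i+(b_1+b_2-R_1-R_2),\;n_j+b_i-R_j\}.
\end{align*}
The first line gives \eqref{eq:w3}. Comparing the two lines and using \eqref{eq:r3} gives \eqref{eq:w4}.
\end{IEEEproof}

\subsection{Achievability}
If the sources signal in subspaces $\cV_1\subseteq\cX_1$ and $\cV_2\subseteq\cX_2$, the outputs at $t_k$ fill a space of dimension
\[
f_k(\cV_1,\cV_2)=\dim(H_{k1}\cV_1+H_{k2}\cV_2).
\]

\begin{lemma}\label{lem:grow}
Let $w_1,w_2,\tau_1,\tau_2$ be nonnegative integers, and suppose that for $k=1,2$,
\begin{equation}\label{eq:inv}
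\begin{aligned}
\tau_k&\le f_k(\cV_1,\cV_2)+w_1+w_2, &\tau_k&\le f_k(\cX_1,\cV_2)+w_2,\\
\tau_k&\le f_k(\cV_1,\cX_2)+w_1, &\tau_k&\le f_k(\cX_1,\cX_2).
\end{aligned}
\end{equation}
Then one can adjoin at most $w_1$ vectors to $\cV_1$ and at most $w_2$ vectors to $\cV_2$ so that the enlarged spaces satisfy $f_k(\cV_1,\cV_2)\ge\tau_k$ for both $k$.
\end{lemma}
\begin{IEEEproof}
We use induction on $w_1+w_2$. If this sum is zero, the first inequality is the conclusion. Otherwise, by symmetry, let $w_1>0$. It suffices to find $\bv\in\cX_1$ such that \eqref{eq:inv} survives the replacement of $(\cV_1,w_1)$ by $(\cV_1+\F\bv,\,w_1-1)$.

The right column is unaffected, and a strict inequality in the left column survives for any $\bv$. Consider an equality in the left column, and let $\cU\in\{\cV_2,\cX_2\}$ be the second argument of $f_k$ in it. It survives whenever $\bv$ lies outside the subspace
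\[
\cB_k(\cU)=\{\bv\in\cX_1: H_{k1}\bv\in H_{k1}\cV_1+H_{k2}\cU\},
\]
since $f_k$ then grows by one. This subspace is proper, because the inequality to the right of our equality gives $f_k(\cX_1,\cU)\ge f_k(\cV_1,\cU)+w_1$.

As $\cB_k(\cV_2)\subseteq\cB_k(\cX_2)$, each receiver requires us to avoid at most one proper subspace. Two proper subspaces cannot cover $\cX_1$: if $\bu$ is outside the first and $\bu'$ is outside the second, then one of $\bu$, $\bu'$, $\bu+\bu'$ is outside both. So $\bv$ exists.
\end{IEEEproof}

Let $(R_1,R_2)$ be an integer pair in the region, and take integers $w_1,w_2$ from Lemma~\ref{lem:budget}. Apply Lemma~\ref{lem:grow} to the spaces $\cK_1,\cK_2$ with $\tau_i=R_i+w_j$. Since $H_{12}\cK_2=0$, we have
\begin{align*}
f_1(\cK_1,\cK_2)&=a_1, & f_1(\cX_1,\cK_2)&=r_{11},\\
f_1(\cK_1,\cX_2)&=b_1, & f_1(\cX_1,\cX_2)&=n_1,
\end{align*}
and symmetrically for $f_2$. Thus the hypotheses \eqref{eq:inv} are exactly \eqref{eq:w1}--\eqref{eq:w4}. The resulting spaces $\cV_1,\cV_2$ satisfy
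\[
\dim(H_{ii}\cV_i+H_{ij}\cV_j)\ge R_i+w_j,\qquad \dim H_{ij}\cV_j\le w_j,
\]
the latter because $\cV_j$ is spanned by $\cN(H_{ij})$ and at most $w_j$ other vectors. Hence $\cV_i$ contains $R_i$ vectors whose images under $H_{ii}$ are linearly independent modulo $H_{ij}\cV_j$. Let them be the columns of a precoder $E_i$. There is then a matrix $D_i$ that maps these images to the standard basis of $\F^{R_i}$ and annihilates $H_{ij}\cV_j$, so that
\begin{equation}\label{eq:zf}
D_iH_{ii}E_i=I,\qquad D_iH_{ij}E_j=0.
\end{equation}
Source $s_i$ sends $\bx_i=E_i\bd_i$, and $t_i$ computes $D_i\by_i=\bd_i$. This proves the last assertion of Theorem~\ref{thm:main}.

For an arbitrary pair in the region, regard $N$ channel uses as one block-diagonal channel. All ranks are multiplied by $N$, so the construction delivers $(\lfloor NR_1\rfloor,\lfloor NR_2\rfloor)$ symbols without error. Letting $N\to\infty$ settles (L) and (F). In (G), \eqref{eq:zf} gives each symbol an interference-free scalar Gaussian channel, with power proportional to $P$ and noise variance independent of $P$. Each such channel carries one DoF.

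\subsection{Proof of the converse}
Fix a code of length $N$, and let $\bx=(\bx_1,\bx_2)$ be its input. For a matrix $A$ with $m_1+m_2$ columns, $A\bx$ denotes the sequence obtained by applying $A$ at each of the $N$ times. In (L), let $N\mu(A)$ be the rank of the linear map $(\bd_1,\bd_2)\mapsto A\bx$. In (F) and (G), let
\[
\mu(A)=\frac{I(\bx;A\bx+\bz)}{N\lambda},
\]
where $\bz=0$ in (F), and $\bz$ is independent white Gaussian noise of unit variance in (G). In all cases $\mu\ge0$ and $\mu(0)=0$.

Define the signal, interference and output matrices by
\[
S_i\bx=H_{ii}\bx_i,\qquad Z_i\bx=H_{ji}\bx_i,\qquad Y_i=S_i+Z_j.
\]
Below, $o(1)$ is zero in (L), vanishes as $N\to\infty$ in (F), and vanishes as $N\to\infty$ and then $P\to\infty$ in (G).

\begin{lemma}\label{lem:info}
For codes achieving $(R_1,R_2)$ and fixed matrices $A,B$,
\begin{align}
R_i&\le\min\{\mu(S_i),\;\mu(Y_i)-\mu(Z_j)\}+o(1),\label{eq:dec}\\
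\mu(A)&\le\mu(B)+\dim A\cN(B)+o(1).\label{eq:cmp}
\end{align}
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

Put $w_i=\mu(Z_i)$. For
\[
(A,B)=(S_i,0),\quad(S_i,Z_i),\quad(Y_i,0),\quad(Y_i,Z_i),
\]
the dimension in \eqref{eq:cmp} is $r_{ii}$, $a_i$, $n_i$ and $b_i$, respectively. Substituting these four bounds into \eqref{eq:dec} gives \eqref{eq:w1}--\eqref{eq:w4} up to $o(1)$. The three sums in the proof of Lemma~\ref{lem:budget} cancel $w_1$ and $w_2$, and \eqref{eq:r1}--\eqref{eq:r4} follow in the limit. Theorem~\ref{thm:main} is proved.

\subsection{Discussion}
No message was split in the proof, but the code still has the common--private structure found in \cite{XZGH12}. Write $\F^{R_i}$ as the direct sum of $\cN(H_{ji}E_i)$ and a complement. The first component of $\bd_i$ never reaches $t_j$, so it is private. After decoding $\bd_j$ and subtracting its contribution, $t_j$ knows $H_{ji}E_i\bd_i$. This determines the second component, which is therefore common.

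The saving comes from not prescribing this split. Each source starts with all of $\cK_i$, and surplus dimensions are discarded only at the end. Moreover, $w_i$ is only an upper bound on the interference, so the adjoined vectors need not be independent at the other receiver. Four conditions per receiver remain in place of seven, and \eqref{eq:formula} solves them explicitly.

\section{Application to Double-Unicast Networks}\label{sec:nc}
Fix any linear code over $\F_q$ at the intermediate nodes of an acyclic network with two unicast sessions. The end-to-end map has the form \eqref{eq:DIC}. By Theorem~\ref{thm:main}, every integer pair in the region of its transfer matrices is achieved by linear processing over the same field $\F_q$ at the sources and receivers. The further step in \cite{XZGH12,HR11} of identifying ranks with min-cuts still requires suitable coefficients inside the network.

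\begin{example}
The network in \cite[Example 1]{XZGH12} has, over $\F_7$,
\begin{align*}
H_{11}&=\begin{bmatrix}2&0\\2&3\end{bmatrix}, &
H_{12}&=\begin{bmatrix}2&1&0\\2&1&1\end{bmatrix},\\
H_{21}&=\begin{bmatrix}1&0\\2&3\\2&3\end{bmatrix}, &
H_{22}&=\begin{bmatrix}1&0&0\\2&1&0\\2&1&1\end{bmatrix}.
\end{align*}
Here $\cK_1=0$, $\cK_2$ is spanned by $(1,5,0)^T$, and $b_1=b_2=2$. For $(R_1,R_2)=(1,2)$, formula \eqref{eq:formula} gives $w_1=w_2=1$. Adjoin $(1,0)^T$ to $\cK_1$ and $(0,0,1)^T$ to $\cK_2$. The inputs $\bx_1=(d,0)^T$ and $\bx_2=(u,5u,v)^T$ produce
\[
\by_1=(2d,\;2d+v)^T,\qquad \by_2=(d+u,\;2d,\;2d+v)^T.
\]
Thus $t_1$ recovers $d$, and $t_2$ recovers $u$ and $v$.
\end{example}

\section{Conclusion}\label{sec:conclusion}
The achievability of the rank region of \cite{XZGH12} has been reduced to the formula \eqref{eq:formula} and one induction, both valid over every field. The same intermediate inequalities give the converse for linear codes, for arbitrary codes over finite fields, and for Gaussian DoF. No condition on the field size arises because each step has only two subspaces to avoid, one for each receiver.

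\appendix[Proof of Lemma~\ref{lem:info}]
\emph{Proof of \eqref{eq:dec}.} In (L), suppose that the signal produced at $t_i$ by $\bd_i$ equals the interference produced there by $\bd_j$. Then $t_i$ cannot distinguish the data $(\bd_i,0)$ from $(0,\bd_j)$, so $\bd_i=0$. Hence the signal space has dimension $NR_i$ and meets the interference space only in zero. This says that $\mu(S_i)=R_i$ and $\mu(Y_i)=R_i+\mu(Z_j)$.

In (F) and (G), Fano's inequality gives $R_i\le I(\bx_i;\by_i)/(N\lambda)+o(1)$. Since $\bx_1$ and $\bx_2$ are independent,
\begin{align*}
I(\bx_i;\by_i)&\le I(\bx_i;\by_i\mid\bx_j)=N\lambda\,\mu(S_i),\\
I(\bx_i;\by_i)&=I(\bx;\by_i)-I(\bx_j;\by_i\mid\bx_i)\\
&=N\lambda\,\bigl(\mu(Y_i)-\mu(Z_j)\bigr).
\end{align*}

\emph{Proof of \eqref{eq:cmp}.} Let $k=\dim A\cN(B)$. By \eqref{eq:rn}, the rows of $B$ together with $k$ further rows span every row of $A$. So $A=LB+MC$ for some matrices $L,M,C$, where $C$ has $k$ rows. Thus $A\bx$ is a linear function of $B\bx$ and the $Nk$ symbols $C\bx$. Subadditivity of rank in (L), and of entropy in (F), gives $\mu(A)\le\mu(B)+k$.

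In (G), let $\mathbf{a}=A\bx+\bz$, $\mathbf{b}=B\bx+\bz'$ and $\mathbf{c}=C\bx+\bz''$, with independent noises, and let $h$ denote differential entropy. By the chain rule,
\[
I(\bx;\mathbf{a})\le I(\bx;\mathbf{b})+I(\bx;\mathbf{c}\mid\mathbf{b})+I(\bx;\mathbf{a}\mid\mathbf{b},\mathbf{c}).
\]
The $Nk$ entries of $\mathbf{c}$ have average power $O(P)$, so the Gaussian maximum-entropy bound gives
\[
I(\bx;\mathbf{c}\mid\mathbf{b})\le h(\mathbf{c})-h(\bz'')\le Nk\lambda+O(N).
\]
Since $\mathbf{a}-L\mathbf{b}-M\mathbf{c}=\bz-L\bz'-M\bz''$, we also have
\[
I(\bx;\mathbf{a}\mid\mathbf{b},\mathbf{c})\le h(\bz-L\bz'-M\bz'')-h(\bz)=O(N).
\]
The implied constants depend only on $L$, $M$ and $C$. Dividing by $N\lambda$ proves \eqref{eq:cmp}, because $\lambda\to\infty$ with $P$.

\end{document}
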